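# Gated Filter Trees: Optimal Exponents for Hyperplane and Annulus Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A hyperplane query asks for a data point close to the decision boundary of a linear classifier. Suppose that one of $n$ unit vectors lies on the hyperplane and that any point within distance $\beta$ may be returned. With space $n^{1+\rho}$ and query time $n^{\rho}$, the best known exponent is $\rho=(1-\beta^2)/(1+\beta^2)$. We introduce *gated filter trees* (GFTs), which achieve $\rho=\max\{0,1-2\beta\}$ on every dataset. We obtain the entire time–space tradeoff and prove that it is optimal among data-dependent search trees whose regions have subpolynomial VC dimension. The same structure answers Euclidean annulus queries with the best known exponents for ordinary near neighbor search, and it approximately minimizes any Lipschitz function of a few linear scores. The value $\beta=1/2$ is a sharp threshold: above it a constant number of data points answers all queries, and below it every point may be needed.

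## 1 Introduction & Related Work

Consider a set $X$ of $n$ points in the unit ball of $\mathbb R^d$ and constants $0\le\alpha<\beta<1$. A *hyperplane query* is a unit vector $q$, and the task is:

$$\text{if some }x\in X\text{ has }|\langle q,x\rangle|\le\alpha,\quad\text{return }z\in X\text{ with }|\langle q,z\rangle|\le\beta. \tag{1}$$

This is the selection step of margin-based active learning (Tong & Koller, 2001), where the pool $X$ is fixed and the classifier $q$ changes. Jain et al. (2010) showed that hashing answers such queries in sublinear time, and Liu et al. (2012) improved their hash functions. For $\alpha=0$, space $n^{1+\rho+o(1)}$ and query time $n^{\rho+o(1)}$, the best exponent we know of is due to Aumüller et al. (2018):

$$\rho=\frac{1-\beta^2}{1+\beta^2}=1-2\beta^2+O(\beta^4). \tag{2}$$

They combine a hash family that favors large inner products with one that favors small inner products. The combination also handles general annuli, and they left open whether it is optimal.

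The saving in (2) is quadratic in the gap, whereas one-sided search with the same gap has exponent $1-\Theta(\beta)$. The difficulty is that unwanted points lie on both sides of the hyperplane. A filter that suppresses one side attracts the other, and in a product of two such filters the first-order effects cancel. This leads to two questions:

*Is the quadratic loss inherent in two-sided search? What is the best time–space tradeoff for hyperplane and annulus queries?*

We show that the loss can be avoided, and we determine the tradeoff for search trees. A GFT clusters the data so that, outside a small exceptional set, the points filtered at a node have nearly the same inner product with the query. A gate reads this value and selects the one-sided filter that suits the node. For $\beta\le(1+\alpha)/2$, we obtain space $dn^{1+\rho_u+o(1)}$ and query time $dn^{\rho_q+o(1)}$ whenever

$$\sqrt{\rho_q}+\kappa\sqrt{\rho_u}\ \ge\ \sqrt{1-\kappa^2},\qquad \kappa=\frac{\beta-\alpha}{1-\beta}. \tag{3}$$

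Setting $\alpha=0$ and $\rho_q=\rho_u$ gives $1-2\beta$. At $\beta=1/4$, for example, the exponent drops from $0.882$ to $0.5$.

**Related Work:** Our base filters are the asymmetric Gaussian filters of Andoni et al. (2017) and Christiani (2017), which extend those of Becker et al. (2016). Becchetti et al. (2026) give a recent exposition. Reversing a filter by negating the query appears in Aumüller et al. (2018).

The closest technical work is data-dependent near neighbor search (Andoni & Razenshteyn, 2015; Andoni et al., 2017). From it we take the alternation of clustering and filtering, the use of data points as cluster directions, and the bound on the number of clustering steps along a path. Those structures solve a one-sided problem and may return a point far on the other side of the hyperplane. Applying them after the lift $x\mapsto x\otimes x$ of Jain et al. (2010) gives only $\rho=1/(1+2\beta^2)$.

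Huang et al. (2021) and Huang & Tung (2023) develop practical hyperplane indexes for unnormalized data. Pagh et al. (2017) answer $c$-approximate Euclidean annulus queries with an exponent equal to a hashing exponent plus $1/c^2$. Our exponent is $1/(2c^2-1)$. Hajiaghayi & Monemizadeh (2026) apply Gaussian filters to the one-sided farthest neighbor problem.

Our lower bound applies hypercontractivity to a planted instance, following Motwani et al. (2007) and Andoni et al. (2017). It limits the complexity of data-dependent regions in the spirit of Andoni & Razenshteyn (2016). The threshold at $1/2$ is a two-sided counterpart of the $\sqrt2$ threshold for farthest neighbors (Goel et al., 2001; Agarwal & Sharathkumar, 2010). Its proof uses an increment argument like that of Bădoiu & Clarkson (2003).

## 2 Gated Filter Trees

### 2.1 Preliminaries

Norms are Euclidean for vectors and spectral for matrices. We work in the real RAM model with Gaussian sampling, and queries are independent of the random choices of the data structure. We assume that $n$ is large and write

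$$\varepsilon=(\ln n)^{-1/20}.$$

One type of query covers all our applications.

**Definition 2.1 (projection query).** A *projection query* is a triple $(A,N,M)$. Here $A\in\mathbb R^{k\times d}$ has $\|A\|\le1$ and $k\le\varepsilon^{-2}$, the set $N\subseteq\mathbb R^k$ is nonempty, closed and convex, and $M\supseteq N$. A point $x\in X$ is a *target* if $Ax\in N$, is *valid* if $Ax\in M$, and is *nearly valid* if $\operatorname{dist}(Ax,M)\le4\varepsilon$.

For $t\notin N$, let $u_t$ be the unit vector pointing from $t$ to its nearest point in $N$. We assume that $u_t$ and $\operatorname{dist}(t,M)$ can be computed in time $n^{o(1)}$. In our applications $N$ and $M$ are intervals or balls.

**Definition 2.2 (gap).** The query has *gap* $\kappa\in(0,1]$ if

$$\operatorname{dist}(t,N)\ \ge\ \kappa\,\bigl(1-|\langle u_t,t\rangle|\bigr)\qquad\text{for all }t\notin M\text{ with }\|t\|\le1.$$

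The value of $\kappa$ is supplied with the query. Given a subspace $V$, write $\Pi$ for the orthogonal projection onto $V$, and put $x^\perp=x-\Pi x$. The next lemma shows that the gap is the correlation a target retains once the common component of a cluster is removed.

**Lemma 2.3 (residual correlation).** *Let the query have gap $\kappa$. Take $\bar x\in V$ with $\|\bar x\|\le1$, put $t=A\bar x$, and assume $\operatorname{dist}(t,M)>2\varepsilon$. Let $q=A^\top u_t$. If $x$ is a target with $\|\Pi x-\bar x\|\le\varepsilon^2$, then*

$$\|x^\perp\|\ge\varepsilon,\qquad q^\perp\ne0,\qquad \langle q^\perp,x^\perp\rangle\ge(1-\varepsilon)\kappa\,\|q^\perp\|\,\|x^\perp\|.$$

### 2.2 The Algorithm

Fix a constant $\rho_u\ge0$. Let $\bar\Phi$ be the standard Gaussian tail function, and set

$$K=\lceil\sqrt{\ln n}\,\rceil,\quad L=\frac{\ln n}{K},\quad a=\sqrt{2L},\quad R=\Bigl\lceil\frac{2e^{2L}}{\varepsilon^8}\Bigr\rceil,\quad T=\Bigl\lceil\frac{\ln(10K)}{\bar\Phi(a)\,\bar\Phi(a\sqrt{\rho_u})}\Bigr\rceil.$$

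**Construction:** A node consists of a nonempty set $S\subseteq X$, a subspace $V$, and a *level* $\ell$. Its *rank* is $\dim V$. Its *anchor* $\bar x$ is the projection onto $V$ of the first point of $S$. The root is $(X,\{0\},0)$. A node of level $K$ is a leaf and stores $S$. Every other node performs the following steps with fresh randomness. Empty children are omitted.

1. *Cluster children.* Initially all points of $S$ remain. Repeat the following $R$ times, or until no point remains. Draw a uniform remaining point $y$. If $y^\perp\ne0$, put $e=y^\perp/\|y^\perp\|$ and remove every remaining $x$ with $|\langle e,x\rangle|\ge\varepsilon^4/2$. Group the removed points by the value of $\lfloor2\langle e,x\rangle/\varepsilon^6\rfloor$. Each group becomes a child with subspace $V+\operatorname{span}(e)$ and level $\ell$.

2. *Copy child.* Let $S^\circ$ be the set that remains. If it is nonempty, store a uniform point of $S^\circ$ as the *witness* and create the child $(S^\circ,V,\ell+1)$.

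3. *Filter children.* Draw $g_1,\dots,g_T\overset{\rm iid}\sim\mathcal N(0,I_d)$. The $i$-th filter child has subspace $V$, level $\ell+1$, and point set
$$\{x\in S^\circ:\ \|x^\perp\|\ge\varepsilon,\ \langle g_i,x^\perp\rangle\ge a\|x^\perp\|\}.$$

**Query:** Start at the root, and stop as soon as an inspected point is nearly valid. At a leaf, inspect all its points. At any other node, visit all cluster children, compute $t=A\bar x$, and apply the following gate.

- If $\operatorname{dist}(t,M)\le2\varepsilon$, the node is *close*. Inspect the witness. If it is not nearly valid, visit the copy child.
- Otherwise the node is *far*. Put $q=A^\top u_t$. If $q^\perp\ne0$, put $w=q^\perp/\|q^\perp\|$ and visit the filter children with $\langle g_i,w\rangle\ge b$. The threshold $b$ is given in Section 2.3.

For $k=1$ we have $u_t=\pm1$, so at a far node the gate chooses between a filter and its reverse. The construction does not depend on $N$, $M$ or $\kappa$.

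Two properties of the clustering step make the gate reliable.

**Lemma 2.4.** *Every node has rank at most $J=\lfloor4/\varepsilon^8\rfloor$ and at most $D=6R/\varepsilon^6$ cluster children. Each of its points satisfies $\|\Pi x-\bar x\|\le\varepsilon^2$.*

**Lemma 2.5.** *Fix a non-leaf node $(S,V,\ell)$ and a unit vector $w$. Let $B(w)=\{x\in S^\circ:|\langle w,x^\perp\rangle|>\varepsilon^2\}$. Then*

$$\mathbb E|B(w)|\le\varepsilon^2e^{-L}|S|.$$

### 2.3 Choosing base filters for GFTs: the query threshold

Define

$$\rho(\kappa,\rho_u)=\Bigl(\max\bigl\{0,\ \sqrt{1-\kappa^2}-\kappa\sqrt{\rho_u}\bigr\}\Bigr)^2. \tag{4}$$

A query of gap $\kappa$ uses

$$\kappa_1=(1-\varepsilon)\min\{\kappa,(1+\rho_u)^{-1/2}\},\qquad b=a\Bigl(\kappa_1+\sqrt{\rho_u(1-\kappa_1^2)}\Bigr).$$

Put $\Gamma=L^2\exp\bigl(L\rho(\kappa_1,\rho_u)+\varepsilon(2+\rho_u)L\bigr)$. We need the usual Gaussian filter estimates in the following form.

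**Lemma 2.6.** *Let $G,G'$ be jointly Gaussian standard variables with correlation $r$, and let $P(r)=\Pr[G\ge a,\ G'\ge b]$. Then:*

1. *$T\le L^2e^{(1+\rho_u)L}$, $\ T\bar\Phi(a)\le L^2e^{\rho_uL}$, and $T\bar\Phi(b)\le\Gamma$.*
2. *If $r\ge\kappa_1$, then $TP(r)\ge\ln(10K)$.*
3. *If $|r|\le\varepsilon$, then $TP(r)\le\Gamma e^{-L}$.*

### 2.4 How to instantiate projection queries

All numerical parameters introduced in this subsection are constants.

**Hyperplanes and subspaces:** Given that some point has $\|Ax\|\le\alpha$, we want a point with $\|Az\|\le\beta$. For $k=1$ this is problem (1). If $A$ has orthonormal rows, $\|Ax\|$ is the distance from $x$ to a subspace of codimension $k$. The gap is

$$\kappa_{\rm hyp}=\min\Bigl\{1,\frac{\beta-\alpha}{1-\beta}\Bigr\}.$$

**Slabs and spherical annuli:** Let $-1<\beta_-<\alpha_-\le\alpha_+<\beta_+<1$. Take $k=1$, $N=[\alpha_-,\alpha_+]$ and $M=[\beta_-,\beta_+]$. We want a valid point whenever a target exists. This covers affine hyperplanes, and the gap is

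$$\kappa_{\rm slab}=\min\Bigl\{1,\ \frac{\beta_+-\alpha_+}{1-|\beta_+|},\ \frac{\alpha_--\beta_-}{1-|\beta_-|}\Bigr\}. \tag{5}$$

**Euclidean annuli:** Fix $0<r_1\le r_2$ and $c>1$. Here the data and the query $y$ are arbitrary points of $\mathbb R^d$. Given a point whose distance from $y$ lies in $[r_1,r_2]$, we want one whose distance lies in $[r_1/c,\,cr_2]$. Random Fourier features (Rahimi & Recht, 2007) reduce this to a slab query, as they reduce Euclidean near neighbor search to the sphere in Christiani (2017).

**Lipschitz scores:** Fix $\gamma\in(0,1)$. Given $A$, we want a list of $n^{o(1)}$ data points such that every $x\in X$ has a listed $z$ with $\|Ax-Az\|\le\gamma$. For every 1-Lipschitz $f$, convex or not, this list contains a minimizer of $f(Ax)$ over $X$ up to additive error $\gamma$. Uncertainty scores of multiclass linear classifiers are an example.

## 3 Theoretical guarantees

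All proofs are in the Appendix. We begin with the general upper bound.

**Theorem 3.1 (performance of GFTs).** *Fix $\rho_u\ge0$. For every set of $n$ points in the unit ball, the GFT has expected size and construction time $dn^{1+\rho_u+o(1)}$. Every projection query of gap $\kappa$ takes expected time*

$$d\,n^{\rho(\kappa,\rho_u)+o(1)}.$$

*If a target exists, the query returns a nearly valid point with probability at least $9/10$. The $o(1)$ terms depend only on $n$ and $\rho_u$.*

**Corollary 3.2.** *Each problem of Section 2.4 can be solved with probability at least $9/10$, expected space $dn^{1+\rho_u+o(1)}$, and expected query time $dn^{\rho(\kappa,\rho_u)+o(1)}$, where:*

- *(a) $\kappa=\kappa_{\rm hyp}$ for hyperplanes and for subspaces of codimension $k\le(\ln n)^{1/10}$;*
- *(b) $\kappa=\kappa_{\rm slab}$ for slabs;*
- *(c) $\kappa=1-1/c^2$ for Euclidean annuli;*
- *(d) $\kappa=\gamma$ for Lipschitz scores with $k\le(\ln n)^{1/10}$.*

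The two exponents are equal at $(1-\kappa)/(1+\kappa)$. In case (a) this value is

$$\max\Bigl\{0,\ \frac{1-2\beta+\alpha}{1-\alpha}\Bigr\}.$$

In case (c) the tradeoff reads $c^2\sqrt{\rho_q}+(c^2-1)\sqrt{\rho_u}\ge\sqrt{2c^2-1}$. This is exactly the near neighbor tradeoff of Andoni et al. (2017), so the inner boundary of the annulus costs nothing in the exponent.

To state the lower bound, we need a model that allows the index to depend on the data.

**Definition 3.3 (search tree).** Let $\mathcal Q$ be a class of subsets of $\mathbb R^d$, fixed before the data are seen. A *search tree over $\mathcal Q$* is a finite rooted tree in which each node $v$ has a region $Q_v$ and holds at most one data point. The root's region is $\mathbb R^d$. Every other region belongs to $\mathcal Q$ and is contained in the region of the parent. A query $q$ *visits* the nodes with $q\in Q_v$. Its *cost* is

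$$\sum_{v:\,q\in Q_v}(1+\deg v),$$

where $\deg v$ is the number of children. The *size* of the tree is its number of nodes.

The tree may depend on the data arbitrarily. We constrain the cost only for queries with no valid point, so stopping early is allowed. For $d=n^{o(1)}$, a class of VC dimension $n^{o(1)}$ suffices to express hash tables whose keys are computed by $n^{o(1)}$ linear or quadratic tests, stored as tries. It also suffices for GFTs (Appendix F).

**Theorem 3.4 (optimality).** *Fix a slab problem and $\rho_u,\rho_q\ge0$. Suppose that for all large $n$ and all $d\le3\ln^2n$ there are a class $\mathcal Q$ of VC dimension $n^{o(1)}$ and a randomized construction of search trees over $\mathcal Q$ such that, for every dataset:*

1. *the expected size is at most $n^{1+\rho_u+o(1)}$;*
2. *every query with no valid point has expected cost at most $n^{\rho_q+o(1)}$;*
3. *every query with a target visits a node holding a valid point with probability at least $1/2$.*

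*Then $\rho_q\ge\rho(\kappa_{\rm slab},\rho_u)$.*

Problem (1) is the symmetric slab problem, so (3) is its exact tradeoff in this model.

At $\beta=(1+\alpha)/2$ both exponents can be zero. The last theorem shows that this transition does not depend on a model of computation. Call $C\subseteq X$ a *coreset* if, for every $\|q\|\le1$,

$$\min_{x\in X}|\langle q,x\rangle|\le\alpha\quad\Longrightarrow\quad\min_{z\in C}|\langle q,z\rangle|\le\beta.$$

**Theorem 3.5 (coreset threshold).** *Let $\eta=2\beta-1-\alpha$. If $\eta>0$, every finite subset of the unit ball, in any dimension, has a coreset of fewer than $2^{2+8/\eta^2}$ points. If $\eta<0$, there are $n$ unit vectors in dimension $O(\log n)$ of which no proper subset is a coreset.*

## 4 Comparison of Exponents

Table 1 evaluates the query exponents for problem (1) with $\alpha=0$. The entries come from the formulas above and are not measurements. The first three methods use space $n^{1+\rho+o(1)}$, where $\rho$ is the listed exponent.

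| Method | Exponent | $\beta=0.1$ | $\beta=0.25$ | $\beta=0.4$ | $\beta=0.5$ |
|---|---|---|---|---|---|
| Lift, then Andoni & Razenshteyn (2015) | $1/(1+2\beta^2)$ | 0.980 | 0.889 | 0.758 | 0.667 |
| Aumüller et al. (2018) | $(1-\beta^2)/(1+\beta^2)$ | 0.980 | 0.882 | 0.724 | 0.600 |
| GFT, $\rho_u=\rho_q$ | $1-2\beta$ | **0.800** | **0.500** | **0.200** | **0** |
| GFT, space $n^{1+o(1)}$ | $1-\beta^2/(1-\beta)^2$ | 0.988 | 0.889 | 0.556 | 0 |

*Table 1: Query exponents for hyperplane search.*

For $\beta>2-\sqrt3$, a GFT of almost linear size already has a smaller query exponent than (2).

## 5 Conclusion

Gated filter trees remove the quadratic loss from hyperplane and annulus search, and their tradeoff for slabs is optimal among data-dependent search trees of subpolynomial VC dimension. Two limitations remain. The lower bound does not cover general cell-probe data structures. The $o(1)$ term in Theorem 3.1 is $O((\ln n)^{-1/40})$ and has not been optimized, so we make no claim about practical running times.

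# APPENDIX: Gated Filter Trees

## A Proof of Lemma 2.3

Put $\Delta=\operatorname{dist}(t,N)$. Since $N\subseteq M$, we have $\Delta>2\varepsilon$, and hence $\varepsilon^2\le\varepsilon\Delta/2$. Convexity of $N$ gives $\langle u_t,Ax-t\rangle\ge\Delta$. Also $\|q\|\le1$ and $\langle q,\bar x\rangle=\langle u_t,t\rangle$, so

$$|\langle q,\Pi x\rangle-\langle u_t,t\rangle|\le\varepsilon^2.$$

Therefore

$$\langle q^\perp,x^\perp\rangle=\langle u_t,Ax\rangle-\langle q,\Pi x\rangle\ge\Delta-\varepsilon^2\ge(1-\varepsilon/2)\Delta\ge\varepsilon.$$

This proves the first two claims.

For $s,s'\in[0,1]$ we have $(1-s^2)(1-s'^2)\le(1-ss')^2$. Apply this with $s=\|\Pi q\|$ and $s'=\|\Pi x\|$:

$$\|q^\perp\|\|x^\perp\|\le1-\|\Pi q\|\|\Pi x\|\le1-|\langle q,\Pi x\rangle|\le1-|\langle u_t,t\rangle|+\varepsilon^2\le(1+\varepsilon/2)\frac\Delta\kappa.$$

The last step uses Definition 2.2 and $\kappa\le1$. The third claim follows because $(1-\varepsilon/2)/(1+\varepsilon/2)\ge1-\varepsilon$. ∎

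## B Cluster Children

### B.1 Proof of Lemma 2.4

Consider a node of rank $j$. The directions $e_1,\dots,e_j$ added on the path to it form an orthonormal basis of $V$. Each of its points satisfies $|\langle e_i,x\rangle|\ge\varepsilon^4/2$ for all $i$. Thus $j\varepsilon^8/4\le1$.

Any two of its points differ by at most $\varepsilon^6/2$ along each $e_i$. Their projections therefore differ by at most $\sqrt J\,\varepsilon^6/2\le\varepsilon^2$, and the anchor is one of these projections.

Finally, each of the $R$ rounds creates at most $4/\varepsilon^6+2\le6/\varepsilon^6$ groups. ∎

### B.2 Proof of Lemma 2.5

Let $B_i$ be the set of points that remain after $i$ rounds and satisfy $|\langle w,x^\perp\rangle|>\varepsilon^2$. These sets decrease, and $B_R=B(w)$. With $\sigma_x=\operatorname{sgn}\langle w,x^\perp\rangle$, we have

$$\varepsilon^4|B_i|^2\le\Bigl\|\sum_{x\in B_i}\sigma_xx^\perp\Bigr\|^2\le\sum_{x,y\in B_i}|\langle x^\perp,y^\perp\rangle|.$$

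Each term is at most $1$. Hence at least $\varepsilon^4|B_i|^2/2$ ordered pairs satisfy $|\langle x^\perp,y^\perp\rangle|\ge\varepsilon^4/2$. For such a pair, drawing $y$ removes $x$, because $0<\|y^\perp\|\le1$.

Conditionally on the past, round $i+1$ therefore removes at least $\varepsilon^4|B_i|^2/(2|S|)$ points in expectation. At most $|S|$ points are removed in total, so

$$\frac{R\,\varepsilon^4\,\mathbb E|B_R|^2}{2|S|}\le|S|.$$

By Jensen's inequality and the choice of $R$,

$$\mathbb E|B_R|\le|S|\sqrt{2/(R\varepsilon^4)}\le\varepsilon^2e^{-L}|S|.\qquad∎$$

## C Proof of Lemma 2.6

For $s\ge0$ we use the standard bounds

$$\frac{e^{-s^2/2}}{\sqrt{2\pi}\,(1+s)}\le\bar\Phi(s)\le e^{-s^2/2}.$$

They give $T=O(L\ln L)\,e^{(1+\rho_u)L}$, which implies the first two claims of part 1 for large $n$.

Since $\kappa_1\le(1+\rho_u)^{-1/2}$, the expression $\sqrt{1-\kappa_1^2}-\kappa_1\sqrt{\rho_u}$ is nonnegative. Expanding the squares then gives

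$$b^2/2=\bigl(1+\rho_u-\rho(\kappa_1,\rho_u)\bigr)L. \tag{6}$$

Thus $Te^{-b^2/2}\le L^2e^{L\rho(\kappa_1,\rho_u)}$, which completes part 1.

By Slepian's inequality (Slepian, 1962), $P(r)$ is nondecreasing in $r$. At $r=\kappa_1$, write $G'=\kappa_1G+\sqrt{1-\kappa_1^2}\,Z$, with $Z$ an independent standard Gaussian. The inequalities $G\ge a$ and $Z\ge a\sqrt{\rho_u}$ imply $G'\ge b$. Hence $P(\kappa_1)\ge\bar\Phi(a)\bar\Phi(a\sqrt{\rho_u})$, which proves part 2.

If $|r|\le\varepsilon$, the variance of $aG+bG'$ is at most $(1+\varepsilon)(a^2+b^2)$. Consequently,

$$P(r)\le\Pr[aG+bG'\ge a^2+b^2]\le e^{-(1-\varepsilon)(a^2+b^2)/2}.$$

By (6), $(a^2+b^2)/2\le(2+\rho_u)L$. So $P(r)\le e^{-L}e^{-b^2/2}e^{\varepsilon(2+\rho_u)L}$, which proves part 3. ∎

## D Proof of Theorem 3.1

Fix the dataset and the query. For the analysis, let the search continue after it finds a nearly valid point, but still skip a copy child whenever the witness is nearly valid. This can only increase the running time, and it does not change whether the search succeeds.

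Now whether a node is visited depends only on the randomness of its proper ancestors. Given the node's triple $(S,V,\ell)$, its gate and its direction $w$ are fixed, and its own randomness is fresh.

### D.1 Success probability

Let $x$ be a target. We follow one path of visited nodes containing $x$, starting at the root. At a non-leaf node there are three cases.

- If $x\notin S^\circ$, then $x$ belongs to a cluster child. This child is visited.
- If $x\in S^\circ$ and the node is close, then either the witness is nearly valid and the search succeeds, or the copy child is visited. That child contains $x$.
- If $x\in S^\circ$ and the node is far, Lemmas 2.3 and 2.4 show that $\|x^\perp\|\ge\varepsilon$, that $w$ is defined, and that $\langle w,x^\perp\rangle/\|x^\perp\|\ge\kappa_1$. The $g_i$ are independent of $S^\circ$. By Lemma 2.6(2), the probability that no visited filter child contains $x$ is at most $e^{-\ln(10K)}=1/(10K)$. If such children exist, we continue with the first one.

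The first case increases the rank and the other two increase the level. So the path is finite, and the third case occurs at most $K$ times. With probability at least $9/10$, the path ends at a nearly valid witness or at a leaf containing $x$. In the latter case $x$ is inspected, and it is valid.

### D.2 A recurrence

Suppose that $f\ge0$ vanishes at negative arguments and satisfies

$$f(\ell,j)\le\lambda f(\ell-1,j)+\lambda'f(\ell,j-1)\qquad\text{for }(\ell,j)\ne(0,0).$$

Induction gives, for $\ell\le K$ and $j\le J$,

$$f(\ell,j)\le\binom{\ell+j}{j}\lambda^\ell\lambda'^jf(0,0)\le2^{K+J}\lambda^\ell\lambda'^jf(0,0). \tag{7}$$

We have $J=O((\ln n)^{2/5})$ and $\ln D=O(\sqrt{\ln n})$. Therefore $2^{K+J}$, $L^{2K}$, $D^J$, $R$ and $T$ are all at most $\exp(O((\ln n)^{9/10}))$.

The function $\rho(\cdot,\rho_u)$ is Hölder continuous with exponent $1/2$, and it vanishes on $[(1+\rho_u)^{-1/2},1]$. Hence, uniformly in $\kappa$,

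$$\Gamma^K=n^{\rho(\kappa,\rho_u)+O(\sqrt\varepsilon)}. \tag{8}$$

### D.3 Space and construction time

Let $f(\ell,j)$ be the expected sum of $|S|$ over all nodes of level $\ell$ and rank $j$. The cluster children of a node contain at most $|S|$ points in total. Its other children contain at most $(1+T\bar\Phi(a))|S|\le2L^2e^{\rho_uL}|S|$ points in expectation.

Apply (7) with $f(0,0)=n$, $\lambda=2L^2e^{\rho_uL}$ and $\lambda'=1$. The expected sum of $|S|$ over the whole tree is at most $n^{1+\rho_u+o(1)}$. Every node is nonempty, and building it takes time and space $d|S|n^{o(1)}$. This proves the bounds on space and construction time.

### D.4 Query time

A visited node has at most $D$ cluster children. The expected number of its visited children at the next level is at most $\max\{1,T\bar\Phi(b)\}\le\Gamma$. Apply (7) with $f(0,0)=1$, $\lambda=\Gamma$ and $\lambda'=D$. By (8), the expected number of visited nodes is at most $n^{\rho(\kappa,\rho_u)+o(1)}$. Processing a non-leaf node takes time $dn^{o(1)}$.

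It remains to count the points in visited leaves. We claim that, at each visited non-leaf node, the visited children at the next level have expected total size at most

$$2\Gamma e^{-L}|S|. \tag{9}$$

*Far nodes.* There is nothing to prove if $q^\perp=0$. Otherwise condition on $S^\circ$. A point $x\in S^\circ\setminus B(w)$ with $\|x^\perp\|\ge\varepsilon$ satisfies $|\langle w,x^\perp\rangle|/\|x^\perp\|\le\varepsilon$. By Lemma 2.6(3), it belongs to at most $\Gamma e^{-L}$ visited filter children in expectation. A point of $B(w)$ belongs to at most $T\bar\Phi(b)\le\Gamma$ of them in expectation. All other points belong to none. Lemma 2.5 now gives (9).

*Close nodes.* Let $B$ be the union of the sets $B(w_i)$, where $w_i$ ranges over the at most $k$ right singular vectors of $A$ with nonzero singular value. By Lemma 2.5,

$$\mathbb E|B|\le k\varepsilon^2e^{-L}|S|\le e^{-L}|S|.$$

Every $z\in S^\circ\setminus B$ satisfies $\|Az^\perp\|\le\sqrt k\,\varepsilon^2\le\varepsilon$. Such a point is nearly valid, because

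$$\operatorname{dist}(Az,M)\le\operatorname{dist}(t,M)+\|\Pi z-\bar x\|+\|Az^\perp\|\le2\varepsilon+\varepsilon^2+\varepsilon\le4\varepsilon.$$

Given a nonempty $S^\circ$, the copy child is therefore visited with probability at most $|B|/|S^\circ|$. Its size is $|S^\circ|$, so its expected contribution is at most $\mathbb E|B|$. This proves (9).

Apply (7) to the sizes of the visited nodes, with $f(0,0)=n$, $\lambda=2\Gamma e^{-L}$ and $\lambda'=1$. Since $e^{-LK}=1/n$, the visited leaves contain at most $n^{o(1)}\Gamma^K$ points in expectation. Each inspection takes time $dn^{o(1)}$, and (8) finishes the proof. ∎

## E Proof of Corollary 3.2

Theorem 3.1 is uniform in the query and $\rho(\cdot,\rho_u)$ is continuous. In each case it therefore suffices to produce queries whose gaps tend to the stated value.

**(a)** Let $N$ and $M$ be the balls about the origin of radii $\alpha$ and $\beta-4\varepsilon$. Nearly valid points satisfy $\|Az\|\le\beta$. For $t\notin M$ we have $u_t=-t/\|t\|$ and $\operatorname{dist}(t,N)=\|t\|-\alpha$. The query thus has gap

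$$\min\Bigl\{1,\frac{\beta-4\varepsilon-\alpha}{1-\beta+4\varepsilon}\Bigr\}\longrightarrow\kappa_{\rm hyp}.$$

**(b)** The function $(t-\alpha_+)/(1-|t|)$ is increasing on $(\alpha_+,1)$. This is immediate for $t\ge0$, and for $t<0$ the function equals $1-(1+\alpha_+)/(1+t)$. The symmetric statement holds to the left of $N$. This verifies (5). Now move both endpoints of $M$ inward by $4\varepsilon$, which changes (5) by $o(1)$.

**(c)** Put $\theta=1/\ln\ln n$ and $m=\lceil\ln^2n\rceil$. Draw $\omega_1,\dots,\omega_m\overset{\rm iid}\sim\mathcal N(0,2\theta I_d)$, and define

$$\phi(x)=m^{-1/2}\bigl(\cos\langle\omega_i,x\rangle,\ \sin\langle\omega_i,x\rangle\bigr)_{i\le m}.$$

These are unit vectors. The inner product $\langle\phi(x),\phi(y)\rangle$ is an average of $m$ independent variables in $[-1,1]$, each of mean $e^{-\theta\|x-y\|^2}$. For a fixed query $y$, Hoeffding's inequality shows that all $n$ inner products are within $\varepsilon$ of their means, except with probability $2ne^{-m\varepsilon^2/2}=o(1)$.

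Build a GFT on $\phi(X)$. Query it with $A=\phi(y)^\top$ and

$$N=[e^{-\theta r_2^2}-\varepsilon,\ e^{-\theta r_1^2}+\varepsilon],\qquad M=[e^{-\theta c^2r_2^2}+5\varepsilon,\ e^{-\theta r_1^2/c^2}-5\varepsilon].$$

When all the inner products are accurate, points at distance in $[r_1,r_2]$ are targets, and nearly valid points have distance in $[r_1/c,\,cr_2]$. Since $\theta\to0$ and $\varepsilon/\theta\to0$, the gap (5) tends to

$$\min\{1,\ c^2-1,\ 1-1/c^2\}=1-1/c^2.$$

Two independent trees give success probability at least $9/10$.

**(d)** Take a grid that forms an $\varepsilon$-net of the unit ball of $\mathbb R^k$. It has $O(\sqrt k/\varepsilon)^k=n^{o(1)}$ points. For each grid point, let $N$ and $M$ be the balls about it of radii $\varepsilon$ and $\gamma-5\varepsilon$. This query has gap $\gamma-6\varepsilon$. If $x$ is a target and $z$ is nearly valid, then $\|Ax-Az\|\le\gamma$.

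Run every such query on $\lceil\ln n\rceil$ independent trees and list the answers. By a union bound, with probability $1-o(1)$ every query that has a target gets an answer. Every $x\in X$ is a target of some query. ∎

## F Optimality among Search Trees

### F.1 GFTs are search trees

Consider the slab queries of Corollary 3.2(b). Let each GFT node hold its witness. Give each leaf one child for each of its points, with the same region as the leaf.

A cluster child has the region of its parent. A copy child adds the condition that the parent is close, which consists of two linear inequalities in the query. A filter child adds a Boolean combination of a constant number of linear and quadratic inequalities. Every region is therefore a formula of size $O(K)$ in inequalities of degree at most two. These regions form a class of VC dimension $O(d^2K\log K)$.

When no valid point exists, every witness fails, so the GFT visits exactly the nodes whose regions contain the query. A non-leaf node has $n^{o(1)}$ children, and the points in visited leaves were counted in Appendix D.4. Thus GFTs satisfy the hypotheses of Theorem 3.4 with $\rho_q=\rho(\kappa_{\rm slab},\rho_u)$.

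### F.2 Proof of Theorem 3.4

There is nothing to prove if $\kappa_{\rm slab}=1$. Otherwise fix a rational $r\in(\kappa_{\rm slab},1)$.

**The instance.** By (5), we can choose $t\in(-1,1)$ just outside $M$ and an endpoint $\tau$ of $N$ with $|\tau-t|\le r(1-|t|)$. Choose an integer $m\in[\ln^2n,2\ln^2n]$ for which $(1-r)m/2$ is an integer. For $y,z\in\{\pm1\}^m$, define

$$x(y)=\Bigl(\sqrt{|t|},\ \sqrt{\tfrac{1-|t|}{m}}\;y\Bigr),\qquad q(z)=\Bigl(\operatorname{sgn}(t)\sqrt{|t|},\ \frac{\tau-t}{r\sqrt{(1-|t|)m}}\;z\Bigr). \tag{10}$$

Then $\|x(y)\|=1$ and $\|q(z)\|\le1$. One further coordinate makes the queries unit vectors, if desired. Moreover,

$$\langle q(z),x(y)\rangle=t+(\tau-t)\frac{\langle y,z\rangle}{rm}.$$

So $x(y)$ is a target when $\langle y,z\rangle=rm$. Since $M$ is closed and $t\notin M$, there is a constant $\zeta\in(0,1)$ such that $x(y)$ is not valid when $|\langle y,z\rangle|\le\zeta m$.

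The dataset is $x(y_1),\dots,x(y_n)$, with the $y_i$ independent and uniform. By Hoeffding's inequality, the probability that some $y_j$ independent of $z$ gives a valid point is at most

$$\xi=2ne^{-\zeta^2m/2}=n^{-\omega(1)}.$$

**Exceptional points.** Write $z\sim_ry$ if $z$ is obtained by flipping each coordinate of $y$ independently with probability $(1-r)/2$. For a region $Q$, define

$$\mu(Q)=\Pr_{z\text{ uniform}}[q(z)\in Q],\qquad h_Q(y)=\Pr_{z\sim_ry}[q(z)\in Q].$$

Fix $u>0$, and put $s=1+u$ and $p=1+r^2u$. The hypercontractivity theorem (O'Donnell, 2014, Chapters 9–10) states that the operator $f\mapsto\mathbb E_{z\sim_ry}f(z)$ has norm at most one from $L^p$ to $L^s$ of the uniform measure whenever $1\le p\le s$ and $r^2\le(p-1)/(s-1)$. Hence $\|h_Q\|_s\le\mu(Q)^{1/p}$.

Call $y$ *exceptional for $Q$* if

$$h_Q(y)>n^{1/s}\mu(Q)^{1/p}.$$

By Markov's inequality, a uniform $y$ is exceptional with probability at most $1/n$. If $\mu(Q)=0$, then $h_Q=0$ and no point is exceptional. No point is exceptional for the root.

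Let $W\ge1$ be an integer bound on the VC dimension of $\mathcal Q$ with $W=n^{o(1)}$, and put $H=2(m+1)W$. For fixed $Q$, the probability that at least $H$ of the $y_i$ are exceptional is at most

$$\binom nHn^{-H}\le\frac1{H!}\le2^{-H}.$$

By the Sauer–Shelah lemma, $\mathcal Q$ has at most $(2^m+1)^W\le2^{H/2}$ traces on the $2^m$ queries $q(z)$. So with probability at least $1-2^{-m}$, every region has fewer than $H$ exceptional data points. Call such a dataset *regular*.

**The planted query.** Choose $i$ uniformly and draw $z\sim_ry_i$. Let $\mathcal E$ be the event that the dataset is regular and $q(z)$ visits a node holding point $i$.

The integer $(1-r)m/2$ is a mode of the number of flips. Thus $\langle y_i,z\rangle=rm$ with probability at least $1/(m+1)$, and in that case the query has a target. The points $y_j$ with $j\ne i$ are independent of $z$. Hypothesis 3 therefore gives

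$$\Pr[\mathcal E]\ge\frac1{2(m+1)}-\xi-2^{-m}\ge\frac1{4m}. \tag{11}$$

For an upper bound, fix a regular dataset and a tree. Put $w_v=1+\deg v$. Let $I_v$ consist of the index held by $v$, if there is one, and all indices exceptional for some child of $v$. Then $|I_v|\le Hw_v$.

Suppose that the query visits a node holding point $i$. On the path from the root to this node, let $v$ be the last node for which $y_i$ is not exceptional. Then $i\in I_v$, the query visits $v$, and $h_{Q_v}(y_i)\le n^{1/s}\mu(Q_v)^{1/p}$. A union bound over such pairs $(i,v)$ and Hölder's inequality bound the conditional probability of $\mathcal E$ by

$$Hn^{1/s-1}\sum_vw_v\,\mu(Q_v)^{1/p}\le Hn^{1/s-1}\Bigl(\sum_vw_v\,\mu(Q_v)\Bigr)^{1/p}\Bigl(\sum_vw_v\Bigr)^{1-1/p}. \tag{12}$$

**The tradeoff.** The sum $\sum_vw_v$ is at most twice the size of the tree. Its expectation is therefore at most $n^{1+\rho_u+o(1)}$.

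The sum $\sum_vw_v\mu(Q_v)$ is the average cost of $q(z)$ for a uniform $z$ independent of the data. Queries with no valid point are covered by hypothesis 2. The others have probability at most $\xi$ and cost at most twice the size, whose expectation is bounded for every dataset by hypothesis 1. The expectation of this sum is thus at most

$$n^{\rho_q+o(1)}+\xi\,n^{1+\rho_u+o(1)}=n^{\rho_q+o(1)}.$$

Take expectations in (12), apply Hölder's inequality again, and compare with (11). Since $H$ and $m$ are $n^{o(1)}$, we get

$$0\le\frac1s-1+\frac{\rho_q}p+(1+\rho_u)\Bigl(1-\frac1p\Bigr).$$

Substituting the values of $p$ and $s$ gives

$$\Bigl(1+\frac1u\Bigr)\rho_q+r^2(1+u)\rho_u\ge1-r^2.$$

The infimum of the left side over $u>0$ is $(\sqrt{\rho_q}+r\sqrt{\rho_u})^2$. Hence $\rho_q\ge\rho(r,\rho_u)$. Letting $r$ decrease to $\kappa_{\rm slab}$ completes the proof. ∎

## G Proof of Theorem 3.5

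**The case $\eta>0$.** Process the points in any order, starting with $C=\emptyset$. Add $x$ to $C$ if there is a *certificate*: a vector $q$ with $\|q\|\le1$, $|\langle q,x\rangle|\le\alpha$, and $|\langle q,z\rangle|>\beta$ for all $z$ currently in $C$.

The final set is a coreset. Indeed, suppose that $|\langle q,x\rangle|\le\alpha$. Either $x$ was added, or $q$ was not a certificate for it. In the second case some $z\in C$ has $|\langle q,z\rangle|\le\beta$.

Suppose that $|C|\ge2^m-1$. Select the last point added. Among the earlier points, keep those on the more populated side of its certificate, and negate the certificate if necessary to make this the positive side. At least $2^{m-1}-1$ points are kept. Repeating this produces points $x_1,\dots,x_m$ and vectors $q_1,\dots,q_m$ with

$$\langle q_i,x_i\rangle\le\alpha,\qquad\langle q_i,x_j\rangle>\beta\quad(j<i).$$

Add one padding coordinate for the points and another for the certificates. This makes all the vectors unit vectors without changing these inner products.

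Put $\lambda=\eta/4$. Define probability measures $\nu_1=\delta_{x_1}$ and $\nu_i=(1-\lambda)\nu_{i-1}+\lambda\delta_{x_i}$. Let $c_i$ be the mean of $\nu_i$, and let $v_i=\mathbb E_{x\sim\nu_i}\|x-c_i\|^2\in[0,1]$. For $i\ge2$,

$$\|q_i-c_{i-1}\|^2+v_{i-1}=\mathbb E_{x\sim\nu_{i-1}}\|q_i-x\|^2\le2-2\beta,$$

$$2-2\alpha\le\|q_i-x_i\|^2\le2\|q_i-c_{i-1}\|^2+2\|x_i-c_{i-1}\|^2.$$

Together these give $\|x_i-c_{i-1}\|^2\ge v_{i-1}+\eta$. Since $v_{i-1}+\eta\le2$, it follows that

$$v_i=(1-\lambda)v_{i-1}+\lambda(1-\lambda)\|x_i-c_{i-1}\|^2\ge v_{i-1}+\lambda\eta-2\lambda^2=v_{i-1}+\frac{\eta^2}8.$$

Thus $m\le1+8/\eta^2$. Taking $m=\lfloor8/\eta^2\rfloor+2$ would contradict this, so $|C|<2^{2+8/\eta^2}$.

**The case $\eta<0$.** Choose $t\in(\beta,(1+\alpha)/2)$ and $\tau=\alpha$. Then $|\tau-t|\le1-t$, so the embedding (10) applies with $r=1$. Let $\zeta$ be the corresponding constant from Appendix F.2.

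By Hoeffding's inequality and a union bound, for some $m=O(\log n)$ there are $y_1,\dots,y_n\in\{\pm1\}^m$ with $|\langle y_i,y_j\rangle|\le\zeta m$ for all $i\ne j$. For the query $q(y_i)$, the point $x(y_i)$ is a target and no other point is valid. Every coreset must therefore contain all $n$ points. ∎
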